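\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\begin{frontmatter}
\title{An Elementary Proof of the Strong Convergence Theorem for Linear
Shrinkage of Large Dimensional Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
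We give a short and self-contained proof of the theorem of Bodnar, Gupta and
Parolya on the almost sure deterministic equivalent of the Frobenius norm of
the sample covariance matrix. We keep their assumptions: $p/n\to
c\in(0,+\infty)$, moments of order $4+\varepsilon$, and population eigenvalues
as large as $\sqrt p$. No random matrix theory is used. The proof rests on one
elementary martingale inequality and on the independence of the entries along
an antidiagonal in the upper half of the Gram matrix. It yields a ratio form of
the theorem that holds for every dimension and every covariance matrix. The
almost sure optimality of the linear shrinkage estimator follows. We also
correct two statements that accompany the original theorem.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many statistical procedures need an estimate of a $p\times p$ covariance matrix
$\bSigma_n$ from a sample whose size $n$ is of the same order as $p$. In this
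situation the sample covariance matrix $\bS_n$ can be improved by shrinking it
towards a target. Ledoit and Wolf (2004) treated the identity target and proved
optimality in quadratic mean under eighth moments. Bodnar, Gupta and Parolya
(2014), referred to below as BGP, considered general targets and almost sure
(a.s.) convergence under moments of order $4+\varepsilon$. Their estimator
rests on their main result, Theorem 3.2, which states that a.s.
\begin{equation}\label{intro}
\|\bS_n\|_F^2=\|\bSigma_n\|_F^2+\frac cp(\tr\bSigma_n)^2+o(p),\qquad
\tr(\bS_n\bTheta)=\tr(\bSigma_n\bTheta)+o(p),
\end{equation}
where $p/n\to c$ and $\bTheta$ is positive definite with bounded trace.

Two routes to such results are common. The first goes through random matrix
theory. BGP start from the Mar\v{c}enko--Pastur equation in the form of
Silverstein (1995), differentiate it twice to find the second moment of the
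limiting spectral distribution, and quote a lemma of Rubio and Mestre (2011)
for the linear functionals. This route needs a further argument, because weak
convergence of the spectrum does not imply convergence of its second moment.
With an eigenvalue of order $\sqrt p$, which BGP allow, that step fails
(see Example \ref{ex:spike}). The recent extension to higher powers of $\bS_n$
by Bodnar, Derumigny and Parolya (2026) assumes bounded eigenvalues.

The second route is to expand the variance and to sort its terms by the pattern
of coinciding indices (see, e.g., Ledoit and Wolf (2004), Chen et al. (2010),
Touloumis (2015), and Yin (2021) for unbounded spectra). The variance of
$\|\bS_n\|_F^2$ involves eighth moments. Moreover, even for normal data, an
eigenvalue of order $\sqrt p$ makes the variance of $\|\bS_n\|_F^2/p$ of order
$1/n$, which is not summable. Much sharper deviation bounds are due to Puchkin
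et al. (2025), for a class of sub-Gaussian data whose effective rank is small
relative to $n$.

In this paper we prove (\ref{intro}) without Stieltjes transforms, truncation,
bounds on sample eigenvalues or a variance expansion. Let $g_{ij}$ be the inner
product of the $i$th and the $j$th observation. Then
\begin{equation}\label{identity}
\|\bS_n\|_F^2-\frac1n(\tr\bS_n)^2
=\frac2{n^2}\sum_{i<j}g_{ij}^2+\frac1{n^2}\sum_{i}(g_{ii}-\tr\bS_n)^2 .
\end{equation}
The last sum is negligible. Each term of the first sum has mean
$\|\bSigma_n\|_F^2$, and the terms with a given value of $i+j$ are independent.
One moment inequality, which we prove in a few lines, turns these remarks into
a complete proof.

The ingredients are known. The statistic in (\ref{identity}) appears in Girko
(1995) and in Bai and Saranadasa (1996), and the sum over $i<j$ is the leading
part of the estimator of Chen et al. (2010). Reducing a $U$-statistic to sums
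of independent terms is an idea of Hoeffding (1963). Blanchard and Fermanian
(2021) bound a $U$-statistic for $\tr(\bSigma_n^2)$ in a similar spirit, for
normal and for bounded data; of the work known to us, theirs is the closest in
method. Our contribution is to show that these tools give the whole theorem of
BGP under its original assumptions.

Section 2 fixes the assumptions and states two lemmas. Section 3 presents the
convergence theorems, and Section 4 applies them to the \textit{oracle} and the
\textit{bona fide} shrinkage estimators. Section 5 gives examples, and Section
6 is a summary. All proofs, including those of the lemmas, are in the appendix.

\section{Preliminary results and assumptions}

Our notation is as follows.
\begin{itemize}
\item $\bX_n$ is a $p\times n$ matrix, $p=p(n)$, with columns
$\bx_1,\ldots,\bx_n$. Its entries are independent real random variables with
mean $0$ and variance $1$. They need not be identically distributed, and the
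matrices for different $n$ may depend on each other in any way.
\item $\bY_n=\bSigma_n^{1/2}\bX_n$ and $\bS_n=\frac1n\bY_n\bY_n'$. The Gram
matrix $\bY_n'\bY_n$ has entries $g_{ij}=\bx_i'\bSigma_n\bx_j$.
\item $\tau_1\ge\dots\ge\tau_p$ are the eigenvalues of $\bSigma_n$, and $H_n$
is their empirical distribution.
\item $\|\bA\|_F^2=\tr(\bA'\bA)$ for a matrix $\bA$, and
$\|\xi\|_q=(E|\xi|^q)^{1/q}$ for a random variable $\xi$.
\end{itemize}
We list the assumptions of BGP under their labels.
\begin{description}
\item[(A1)] $\bSigma_n$ is deterministic and positive definite.
\item[(A2)] Estimators may use the data $\bY_n$, but not $\bX_n$ or
$\bSigma_n$.
\item[(A3)] $H_n$ has a weak limit $H$.
\item[(A4)] There are $\varepsilon>0$ and $\kappa<\infty$ such that
$E|x|^{4+\varepsilon}\le\kappa$ for every entry $x$ of every $\bX_n$.
\item[(A5)] $\tau_1=O(\sqrt p)$, and for some fixed $m$ all but at most $m$
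eigenvalues are of order one.
\end{description}
The main theorem does not need (A2) or (A3). From (A5) it needs only the
consequence
\begin{equation}\label{B}
\|\bSigma_n\|_F^2=O(p).
\end{equation}
Throughout, $r=2+\varepsilon/2$, and $C$ denotes constants that depend only on
$\varepsilon$ and $\kappa$.

\begin{lemma}[Rio (2009)]\label{lem:mart}
Let $q>2$, and let $d_1,\ldots,d_N$ be martingale differences in $L^q$, for
instance independent centered variables. Then
\[
\Bigl\|\sum_k d_k\Bigr\|_q^2\le(q-1)\sum_k\|d_k\|_q^2 .
\]
\end{lemma}

\begin{lemma}[cf. Whittle (1960)]\label{lem:quad}
Let $\bz$ have independent entries with $Ez_k=0$, $Ez_k^2=1$ and
$E|z_k|^{2r}\le\kappa$. For every deterministic symmetric matrix $\bA$,
\[
\|\bz'\bA\bz-\tr\bA\|_r\le C\|\bA\|_F .
\]
If the diagonal of $\bA$ vanishes, then also
$\|\bz'\bA\bz\|_{2r}\le C\|\bA\|_F$.
\end{lemma}

We include the standard proofs so that nothing is left to citation. The first
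is the argument for the $2$-smoothness of $L^q$ (see, e.g., Pinelis (1994)).
The second is the usual martingale decomposition of a quadratic form (see,
e.g., Bai and Silverstein (2010), Lemma B.26).

\section{Strong convergence of the Frobenius norm}

Our first theorem places no restriction on the dimension or on the size of the
eigenvalues.

\begin{theorem}\label{thm:ratio}
Assume (A1) and (A4). Let $p=p(n)$ be arbitrary, and let $\bTheta=\bTheta_n$ be
deterministic, symmetric and nonzero. Then, a.s. as $n\to\infty$,
\begin{align}
\frac{\|\bS_n\|_F^2-\frac1n(\tr\bS_n)^2}{\|\bSigma_n\|_F^2}
&\longrightarrow1,\label{ratio}\\
\frac{\tr(\bS_n\bTheta)-\tr(\bSigma_n\bTheta)}
{\|\bSigma_n^{1/2}\bTheta\bSigma_n^{1/2}\|_F}&\longrightarrow0.\label{linear}
\end{align}
\end{theorem}

The main theorem of BGP is a direct consequence.

\begin{theorem}[BGP, Theorem 3.2]\label{thm:main}
Assume (A1)--(A5), or only (A1), (A4) and (\ref{B}). Let $p/n\to
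c\in(0,+\infty)$. Then
\begin{equation}\label{main1}
\frac1p\left|\|\bS_n\|_F^2-\|\bSigma_n\|_F^2-\frac cp(\tr\bSigma_n)^2\right|
\longrightarrow0\quad\text{a.s.}
\end{equation}
For deterministic symmetric $\bTheta=\bTheta_n$ with
$\|\bTheta\|_F=O(\sqrt p)$,
\begin{equation}\label{main2}
\frac1p\bigl|\tr(\bS_n\bTheta)-\tr(\bSigma_n\bTheta)\bigr|
\longrightarrow0\quad\text{a.s.}
\end{equation}
\end{theorem}

BGP state (\ref{main2}) for positive definite $\bTheta$ with bounded trace.
That case is included, since then $\|\bTheta\|_F\le\tr\bTheta$. The wider class
also contains $\bI$ and $\bSigma_n$, which the shrinkage problem requires.

Theorem 3.1 of BGP identifies the a.s. limit of $\|\bS_n\|_F^2/p$ as
\[
\phi=\int\tau^2\,dH(\tau)+c\left(\int\tau\,dH(\tau)\right)^2 .
\]
The following corollary determines exactly when this is correct.

\begin{corollary}\label{cor:phi}
Assume (A1), (A3), (A4), (\ref{B}) and $p/n\to c\in(0,+\infty)$. Put
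$\Delta_n=\int\tau^2dH_n-\int\tau^2dH$. Then
\begin{equation}\label{phi}
\frac1p\|\bS_n\|_F^2=\phi+\Delta_n+o(1)\quad\text{a.s.}
\end{equation}
Under (A5) we have $\Delta_n=\frac1p\sum_{j\le m}\tau_j^2+o(1)$, so that
$\|\bS_n\|_F^2/p\to\phi$ a.s. if and only if $\tau_1=o(\sqrt p)$.
\end{corollary}

\section{Oracle and bona fide shrinkage estimators}

Let $\bSigma_0$ be a deterministic positive definite target, which may depend
on $n$. For a symmetric matrix $\bA$ write
\[
b(\bA)=\frac{\tr(\bA\bSigma_0)}{\|\bSigma_0\|_F^2},\qquad
\bA^\perp=\bA-b(\bA)\bSigma_0 ,
\]
so that $\bA^\perp$ is the part of $\bA$ orthogonal to the target. Put
$v=\frac cp(\tr\bSigma_n)^2$ and $\hat v=\frac1n(\tr\bS_n)^2$. In this notation
the three pairs of shrinkage intensities of BGP are
\begin{align}
\alpha_n^*&=\frac{\tr(\bS_n\bSigma_n^\perp)}{\|\bS_n^\perp\|_F^2},&
\beta_n^*&=b(\bSigma_n)-\alpha_n^*\,b(\bS_n),\label{oracle}\\
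\alpha^*&=1-\frac{v}{\|\bSigma_n^\perp\|_F^2+v},&
\beta^*&=(1-\alpha^*)\,b(\bSigma_n),\label{determ}\\
\hat\alpha^*&=1-\frac{\hat v}{\|\bS_n^\perp\|_F^2},&
\hat\beta^*&=(1-\hat\alpha^*)\,b(\bS_n).\label{bona}
\end{align}
The pair (\ref{oracle}) gives the oracle
$\alpha_n^*\bS_n+\beta_n^*\bSigma_0$, the orthogonal projection of $\bSigma_n$
onto the span of $\bS_n$ and $\bSigma_0$. The pair (\ref{determ}) is
deterministic. The pair (\ref{bona}) gives the bona fide estimator
$\widehat{\bSigma}_{OLSE}=\hat\alpha^*\bS_n+\hat\beta^*\bSigma_0$.

Here we use a second consequence of (A5). Since all but $m$ eigenvalues are of
order one,
\begin{equation}\label{L}
\liminf_{n\to\infty}\frac1p\tr\bSigma_n>0 .
\end{equation}

\begin{corollary}\label{cor:olse}
Assume (A1), (A4), (\ref{B}), (\ref{L}) and $p/n\to c\in(0,+\infty)$. Then a.s.
$\bS_n^\perp\ne\mathbf 0$ for all large $n$, and
\begin{gather}
|\alpha_n^*-\alpha^*|+|\hat\alpha^*-\alpha^*|\longrightarrow0,\label{alphas}\\
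\frac{\|\bSigma_0\|_F}{\sqrt p}
\bigl(|\beta_n^*-\beta^*|+|\hat\beta^*-\beta^*|\bigr)\longrightarrow0,
\label{betas}\\
\frac1p\Bigl(\|\widehat{\bSigma}_{OLSE}-\bSigma_n\|_F^2
-\min_{\alpha,\beta}\|\alpha\bS_n+\beta\bSigma_0-\bSigma_n\|_F^2\Bigr)
\longrightarrow0.\label{loss}
\end{gather}
\end{corollary}

Relation (\ref{loss}) is the almost sure optimality of the estimator. Corollary
3.1 of BGP states the convergence of $\beta_n^*-\beta^*$ without the factor
$\|\bSigma_0\|_F/\sqrt p$. Example \ref{ex:beta} shows that a normalization is
necessary.

\section{Examples}

The examples below account for the conditions in the two corollaries. They are
not used in any proof.

\begin{example}[An eigenvalue of order $\sqrt p$]\label{ex:spike}
The matrix $\bSigma_n=\operatorname{diag}(\sqrt p,1,\ldots,1)$ satisfies (A1),
(A3) and (A5), and $H$ is the point mass at $1$. Thus $\phi=1+c$, whereas
(\ref{main1}) gives $\|\bS_n\|_F^2/p\to2+c$. BGP derive (\ref{main1}) from the
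two limits $\|\bS_n\|_F^2/p\to\phi$ and
$\|\bSigma_n\|_F^2/p\to\int\tau^2dH$. Both fail here by the same amount, so
that (\ref{main1}) itself remains true.
\end{example}

\begin{example}[The scale of the target]\label{ex:beta}
Take normal entries, $p=n\ge2$, $\bSigma_n=\bI$, and a target of trace one that
is not a multiple of $\bI$. Then $\beta_n^*-\beta^*$ is a rational function of
$\bX_n$. At $\bX_n=\sqrt n\,\bI$ it equals $-\beta^*\ne0$, so it is nonzero
a.s. Choose $s_n\in(0,1]$ with $P(|\beta_n^*-\beta^*|\ge s_n)\ge1/2$. Replacing
$\bSigma_0$ by $s_n\bSigma_0$ keeps the trace bounded and divides
$\beta_n^*-\beta^*$ by $s_n$. For the new target this difference does not tend
to zero, even in probability.
\end{example}

\begin{example}[Condition (\ref{L}) cannot be omitted]
Take entries $\pm1$, $\bSigma_n=\be_1\be_1'+\delta_n\bI$ and
$\bSigma_0=\be_1\be_1'+p^{-2}\bI$, where $\be_1$ is the first coordinate
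vector. For $\delta_n=0$ we have $\bS_n=\bSigma_n$ and $\alpha_n^*=1$, while
$\alpha^*\le\|\bSigma_n-\bSigma_0\|_F^2/v=1/(cp^2)$. Each $\bX_n$ takes finitely
many values. By continuity, $\alpha_n^*-\alpha^*\to1$ also for sufficiently
small $\delta_n>0$.
\end{example}

\section{Summary}

The strong convergence theorem of BGP follows from the identity
(\ref{identity}) and a single martingale inequality. The argument does not use
the spectrum of $\bS_n$, so large eigenvalues need no separate treatment. The
ratio $p/n$ enters only when $\frac1n(\tr\bS_n)^2$ is replaced by
$\frac cp(\tr\bSigma_n)^2$.

\section{Appendix}

We drop the index $n$ from $\bS_n$, $\bSigma_n$ and $\bY_n$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mart}}]
By induction it suffices to show that
$\|U+V\|_q^2\le\|U\|_q^2+(q-1)\|V\|_q^2$ when $E(V\mid U)=0$. For $\delta>0$
put $h(s)=\delta+E|U+sV|^q$. Dominated convergence allows two differentiations
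under the expectation. Hence $h'(0)=qE(|U|^{q-2}UV)=0$ and, by H\"older's
inequality,
\[
h''(s)=q(q-1)E\bigl(|U+sV|^{q-2}V^2\bigr)\le q(q-1)h(s)^{1-2/q}\|V\|_q^2 .
\]
Since $2/q<1$, the function $f=h^{2/q}$ satisfies
$f''\le\frac2qh^{2/q-1}h''\le2(q-1)\|V\|_q^2$. As $f'(0)=0$, we get
$f(1)\le f(0)+(q-1)\|V\|_q^2$. Now let $\delta\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:quad}}]
Write
\[
\bz'\bA\bz-\tr\bA=\sum_ka_{kk}(z_k^2-1)+2\sum_kz_k\sum_{l<k}a_{kl}z_l .
\]
All three sums are sums of martingale differences for the filtration generated
by $z_1,z_2,\ldots$ By Lemma \ref{lem:mart}, the first has $L^r$ norm at most
$C(\sum_ka_{kk}^2)^{1/2}$. Independence and two applications of the same lemma
give
\[
\Bigl\|\sum_kz_k\sum_{l<k}a_{kl}z_l\Bigr\|_{2r}^2
\le C\sum_k\|z_k\|_{2r}^2\Bigl\|\sum_{l<k}a_{kl}z_l\Bigr\|_{2r}^2
\le C\sum_k\sum_{l<k}a_{kl}^2 .
\]
Both claims follow, since $\|\cdot\|_r\le\|\cdot\|_{2r}$.
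\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ratio}}]
If $E|\xi_n|^q=O(n^{-r/2})$ for some fixed $q>0$, then
$E\sum_n|\xi_n|^q<\infty$ because $r>2$, and so $\xi_n\to0$ a.s. We use this
criterion three times.

With $\bA=\bSigma^{1/2}\bTheta\bSigma^{1/2}$, the numerator of (\ref{linear})
is $\frac1n\sum_i(\bx_i'\bA\bx_i-\tr\bA)$. By the two lemmas its $L^r$ norm is
at most $Cn^{-1/2}\|\bA\|_F$. This proves (\ref{linear}).

For (\ref{ratio}), rescale so that $\|\bSigma\|_F=1$. If $i\ne j$, then
$g_{ij}=\bx_i'\bSigma\bx_j$ is a quadratic form in the vector
$(\bx_i',\bx_j')'$, whose symmetric matrix has zero diagonal and Frobenius norm
$1/\sqrt2$. Independence and Lemma \ref{lem:quad} therefore give
\begin{equation}\label{gram}
Eg_{ij}^2=\tr(\bSigma^2)=1,\qquad\|g_{ij}^2-1\|_r\le C,\qquad
\|g_{ii}-\tr\bSigma\|_r\le C .
\end{equation}
We have $n^2\|\bS\|_F^2=\|\bY'\bY\|_F^2=\sum_{i,j}g_{ij}^2$, and $\tr\bS$ is
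the average of the $g_{ii}$. This yields (\ref{identity}), which we write as
\[
\|\bS\|_F^2-\frac{(\tr\bS)^2}{n}=1-\frac1n
+\underbrace{\frac2{n^2}\sum_{i<j}(g_{ij}^2-1)}_{U_n}
+\underbrace{\frac1{n^2}\sum_i(g_{ii}-\tr\bS)^2}_{D_n}.
\]

Distinct pairs $i<j$ with the same sum $i+j=k$ have no index in common, so the
corresponding $g_{ij}$ are independent. There are at most $2n$ values of $k$,
with at most $n$ pairs for each. By Lemma \ref{lem:mart} and (\ref{gram}),
\[
\|U_n\|_r\le\frac2{n^2}\sum_k
\Bigl\|\sum_{i<j,\;i+j=k}(g_{ij}^2-1)\Bigr\|_r
\le\frac2{n^2}\cdot2n\cdot C\sqrt n=\frac{4C}{\sqrt n}.
\]
A sum of squared deviations is smallest around the average, so $D_n$ does not
decrease when $\tr\bS$ is replaced by $\tr\bSigma$. By (\ref{gram}),
\[
\|D_n\|_{r/2}\le\frac1{n^2}\sum_i\|g_{ii}-\tr\bSigma\|_r^2\le\frac{C}{n}.
\]
Thus $E|U_n|^r$ and $E|D_n|^{r/2}$ are both $O(n^{-r/2})$. Hence $U_n\to0$ and
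$D_n\to0$ a.s., which proves (\ref{ratio}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Since $\|\bSigma^{1/2}\bTheta\bSigma^{1/2}\|_F\le\tau_1\|\bTheta\|_F
\le\|\bSigma\|_F\|\bTheta\|_F=O(p)$, relation (\ref{linear}) gives
(\ref{main2}). Take $\bTheta=\bI$ and note that
$\tr\bSigma\le\sqrt p\,\|\bSigma\|_F=O(p)$. We obtain
\begin{equation}\label{vhat}
\frac1n(\tr\bS)^2=\frac cp(\tr\bSigma)^2+o(p)\quad\text{a.s.}
\end{equation}
By (\ref{ratio}) and (\ref{B}),
$\|\bS\|_F^2-\frac1n(\tr\bS)^2=\|\bSigma\|_F^2+o(p)$ a.s. Adding the two
relations gives (\ref{main1}).
\end{proof}

The proof of the main theorem is now complete. It remains to deduce the
corollaries.

\begin{proof}[\textbf{Proof of Corollary \ref{cor:phi}}]
By (\ref{B}) the $H_n$ have bounded second moments. Hence
$\int\tau^2dH<\infty$ by Fatou's lemma, and
$\frac1p\tr\bSigma=\int\tau\,dH_n\to\int\tau\,dH$ by uniform integrability. Now
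(\ref{phi}) follows from (\ref{main1}). Under (A5), the measures that put mass
$1/p$ at each of $\tau_{m+1},\ldots,\tau_p$ are supported in a fixed compact
interval and converge weakly to $H$. Therefore
$\frac1p\sum_{j>m}\tau_j^2\to\int\tau^2dH$, which is the formula for
$\Delta_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:olse}}]
Rescaling the target does not change the claims, so let $\|\bSigma_0\|_F^2=p$.
Then $b(\bSigma)=O(1)$. From (\ref{main2}) with $\bTheta=\bSigma_0$ and
$\bTheta=\bSigma^\perp$, and from (\ref{vhat}), we have a.s.
\[
b(\bS)=b(\bSigma)+o(1),\qquad
\tr(\bS\bSigma^\perp)=\|\bSigma^\perp\|_F^2+o(p),\qquad\hat v=v+o(p).
\]
Together with (\ref{main1}), this gives
\[
\|\bS^\perp\|_F^2=\|\bS\|_F^2-p\,b(\bS)^2=\|\bSigma^\perp\|_F^2+v+o(p).
\]
By (\ref{L}), $\liminf v/p>0$, so $\bS^\perp\ne\mathbf 0$ for large $n$.
Substituting into (\ref{oracle}) and (\ref{bona}), and using
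$0\le\alpha^*\le1$, we obtain (\ref{alphas}) and then (\ref{betas}). Finally,
the oracle is an orthogonal projection. By the Pythagorean theorem, the
difference of losses in (\ref{loss}) equals
\[
\bigl\|(\hat\alpha^*-\alpha_n^*)\bS+(\hat\beta^*-\beta_n^*)\bSigma_0\bigr\|_F^2 .
\]
This is $o(p)$, because $\|\bS\|_F^2=O(p)$ a.s. and $\|\bSigma_0\|_F^2=p$.
\end{proof}

\end{document}
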